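# Sharp Limits on the Projection Threshold of AdamP and PadamP

Claude

*Autonomous unpublished manuscript*

## Abstract

AdamP and PadamP delete the radial part of the update when the cosine between the weight and the gradient is below a threshold $\tau$. AdamP takes $\tau=\delta/\sqrt d$, and PadamP multiplies this by the learning rate $\eta$. We determine how large $\tau$ can be for smooth losses with bounded gradients. The test uses the true gradient, as in the published pseudocode, and the denominator is $(\hat v+\epsilon)^p$ with $\epsilon>0$.

With exact gradients and Robbins–Monro learning rates, the critical threshold has order $d^{-p/(2-2p)}$, and it equals $1/\sqrt d$ at $p=1/2$. With symmetric noise and such learning rates, we find in closed form the critical threshold for convergence to a nonzero non-stationary point.

Our main result is that, with symmetric noise and any fixed positive momentum, no constant $\tau\in(0,1/2]$ is safe. On an average of two smooth losses, built for the given hyperparameters and non-summable schedule, with probability at least $0.9$ the objective tends to infinity while the gradient norm stays above $c\tau$. An upper bound of the same order shows that, for $\eta=T^{-1/2}$, PadamP's threshold can be raised from order $\eta$ to order $\sqrt\eta$ without losing the usual rate, and no further.

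## 1 Introduction

Adam [2] divides an average of gradients by the square root of an average of squared gradients. Padam [3] replaces the square root by a power $p\le 1/2$. AdamP [4] removes the radial part of the update for scale-invariant weights. It detects those weights by a cosine test with threshold $\delta/\sqrt d$, where $\delta=0.1$ was chosen empirically. Li and Zhang [1] combine the two ideas in PadamP and shrink the threshold to $\delta\eta_t/\sqrt d$. In their analysis this makes the projection error summable. They also let the momentum coefficient decay geometrically.

The test can fire on weights that are not scale-invariant, and these false detections are our subject. We ask whether the factor $\eta_t$ is needed, and whether $1/\sqrt d$ is the right dependence on the dimension.

The effect of the test must first be separated from the bias of Adam itself. With skewed noise and fixed $\beta_2$, Adam can fail without any projection [5, 6]. For large $\beta_2$ it reaches a neighbourhood of the stationary points [7]. Dereich et al. [9] show, for a class of quadratic problems with $\beta_1^2<\beta_2$, that the bias vanishes exactly for symmetric data. We therefore assume symmetric noise. We also measure the true gradient. The theorem of [1] is stated for $\mathbb E\|g_t\|^2$, which is at least the noise variance, and we do not use it.

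The closest work on the projection is [1], [4] and [10]. The last shows that gradient descent with the projection always on approaches points where the gradient is parallel to the weight. We know of no earlier lower bound on the error caused by the cosine test.

The contributions are as follows. None requires a relation between $\beta_1$ and $\beta_2$.

(i) For exact gradients we identify the critical threshold (Theorem 1). At $p=1/2$ it corresponds to $\delta=1$ in AdamP's rule. For $p<1/2$ it decays more slowly than $1/\sqrt d$.

(ii) For bounded symmetric noise we find the exact threshold above which a nonzero limit can be non-stationary (Theorem 2). The failure occurs for an open set of initial points on an isotropic quadratic.

(iii) For bounded symmetric noise and $\beta_1>0$, we show that a constant threshold $\tau\le1/2$ causes a worst-case floor of exact order $\tau^2$ in the squared gradient norm (Theorems 3 and 4). Of the two devices in [1], a vanishing threshold and vanishing momentum, either one suffices when the threshold is small. They cannot both be dropped.

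We use the mean Adam update introduced in [8] and the Poisson-equation method of [11]. The construction in (iii) adapts two classical ideas: ratchets that rectify correlated noise [12], and resisting oracles [13].

## 2 Preliminaries

### 2.1 Notation

The dimension is $d\ge2$ and $\|\cdot\|$ is the Euclidean norm. Powers and quotients of vectors are coordinatewise. We write
$$\hat\theta=\frac{\theta}{\|\theta\|},\qquad \Pi_\theta u=u-\langle\hat\theta,u\rangle\hat\theta,\qquad \cos(a,b)=\frac{|\langle a,b\rangle|}{\|a\|\|b\|}.$$
Positive constants $c,C$ may change from line to line.

### 2.2 Stochastic Optimization and the Projected Update

The objective is $f(\theta)=\mathbb E f(\theta;\xi)$. The samples $\xi_t$ are i.i.d., and $g_t=\nabla f(\theta_t;\xi_t)$. Fix $p\in[0,1/2]$, $\beta_1,\beta_2\in[0,1)$ and $\epsilon>0$. Starting from $m_0=v_0=0$ and a deterministic $\theta_1$, the algorithm is
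$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$
$$\hat m_t=\frac{m_t}{1-\beta_1^t},\qquad \hat v_t=\frac{v_t}{1-\beta_2^t},\qquad u_t=\frac{\hat m_t}{(\hat v_t+\epsilon)^p},$$
$$\theta_{t+1}=\theta_t-\eta_tq_t,\qquad q_t=\begin{cases}\Pi_{\theta_t}u_t&\text{if }\cos(\theta_t,\nabla f(\theta_t))<\tau_t,\\ u_t&\text{otherwise.}\end{cases}$$
The test does not fire if $\theta_t$ or $\nabla f(\theta_t)$ is zero.

The choice $\tau_t=\delta\eta_t/\sqrt d$ gives PadamP, with $\epsilon$ placed as in the proofs of [1]. The choice $p=1/2$, $\tau_t=\delta/\sqrt d$ gives AdamP, up to bias correction and the placement of $\epsilon$. The choice $\tau_t=0$ turns the projection off.

## 3 The Projection Threshold

### 3.1 Two Ways to Fail

**Stalling.** The mean update is a rescaled gradient, with a different scale in each coordinate. It can therefore be radial while the gradient is almost tangential. The test then fires and the mean motion stops.

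**Climbing.** Momentum makes the radial noise in the next update partly predictable. If the test blocks the steps that are likely to go inward, the iterate drifts outward at constant speed. Where the cosine is close to $\tau$, this raises the loss at a rate of order $\tau\|\nabla f\|$. Descent lowers it at a rate of order $\|\nabla f\|^2$, so the two balance when $\|\nabla f\|$ has order $\tau$. The difficulty is that the test sees only the current position. We build a smooth loss on which the position reveals the past noise.

### 3.2 Assumptions and Convergence Analysis

**Assumption 1.** The function $f$ is bounded below. Each $\nabla f(\cdot;\xi)$ is $L$-Lipschitz and satisfies $\|\nabla f(\theta;\xi)\|_\infty\le G$.

**Assumption 2.** For every $\theta$, each coordinate of $\nabla f(\theta;\xi)-\nabla f(\theta)$ has a symmetric distribution.

**Assumption 3.** The deterministic rates $\eta_t\in(0,1]$ are non-increasing, and $\sum_t\eta_t=\infty$.

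For a given schedule and constant threshold, call a problem a *quadratic trap* if it has the following properties.

- The function $f$ is convex and equals $\frac\ell2\|\theta-\theta^\circ\|^2$ on a box around $\theta^\circ$, for some $\ell>0$.
- The noise is additive and i.i.d., and may be zero.
- From each point of some open ball, with probability at least $0.9$, the iterates stay in the box and converge to a nonzero non-stationary point.

Define
$$\tau_d=\inf_{x\in\mathbb R^d\setminus\{0\}}\cos\Big(x,\frac{x}{(x^2+\epsilon)^p}\Big).$$
By scaling, $\tau_d$ does not depend on $\epsilon$.

**Theorem 1 (exact gradients).** *Let $g_t=\nabla f(\theta_t)$, let Assumption 3 hold, and let $\sum\eta_t^2<\infty$.*

*(a) If $\limsup\tau_t<\tau_d$, then $\sum_t\eta_t\|\nabla f(\theta_t)\|^2<\infty$ for every $f$ satisfying Assumption 1.*

*(b) If $\tau_t\equiv\tau>\tau_d$, there is a noiseless quadratic trap satisfying Assumption 1 for some $G$.*

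*(c) We have $d^{-p/(2-2p)}\le\tau_d\le2d^{-p/(2-2p)}$. For $p=1/2$, $\tau_d=1/\sqrt d$.*

For noisy gradients, put
$$\rho=\frac{(1-\beta_1)(1-\beta_2)}{1-\beta_1\beta_2},\qquad \kappa=\frac{(1+G^2/\epsilon)^p}{1-2p\rho\,G^2/(G^2+\epsilon)},\qquad \tau_*=\frac{2\sqrt\kappa}{1+\kappa}.$$

**Theorem 2 (non-stationary limits).** *Fix $G,L>0$, let Assumption 3 hold, and let $\sum\eta_t^2<\infty$.*

*(a) If $\limsup\tau_t<\tau_*$ and Assumptions 1–2 hold, then almost surely $\theta_t$ does not converge to a nonzero non-stationary point.*

*(b) If $\tau_t\equiv\tau>\tau_*$, there is a quadratic trap satisfying Assumptions 1–2.*

Theorem 2(a) does not say that the iterates converge. The next two theorems describe what can happen at every small threshold.

**Theorem 3 (upper bound).** *Under Assumptions 1–3,*
$$\min_{t\le T}\mathbb E\|\nabla f(\theta_t)\|^2\le C\,\frac{1+f(\theta_1)-\inf f+\sum_{t\le T}\eta_t^2+\sum_{t\le T}\eta_t\tau_t^2}{\sum_{t\le T}\eta_t},$$
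*where $C$ depends only on $d,p,\beta_1,\beta_2,\epsilon,G,L$.*

*If $\beta_1=0$ and all $\tau_t\le\frac12\big(\epsilon/(G^2+\epsilon)\big)^{1+p}$, the term containing $\tau_t$ can be omitted. The same is true when the momentum coefficient decays geometrically, with $C$ depending also on the decay rate.*

**Theorem 4 (lower bound).** *Let $\beta_1>0$ and $G,L>0$. There are $c,C>0$, depending only on $p,\beta_1,\beta_2,\epsilon,G,L$, with the following property. For every constant threshold $\tau\in(0,1/2]$ and every schedule satisfying Assumption 3, there are two equally likely $C^\infty$ sample losses and a point $\theta_1$ such that:*

- *Assumptions 1–2 hold, $f$ is coercive, and $f(\theta_1)-\inf f\le C$;*
- *with probability at least $0.9$,*
$$\|\nabla f(\theta_t)\|\ge c\tau\ \text{ for all }t,\qquad f(\theta_t)\to\infty.$$

Take $\eta_t\equiv\eta=T^{-1/2}$ and $\tau\le1/2$. Over problems with the initial gap allowed in Theorem 4, the worst value of $\min_{t\le T}\mathbb E\|\nabla f(\theta_t)\|^2$ lies between $c\tau^2$ and $C(T^{-1/2}+\tau^2)$. Hence **the rate $O(T^{-1/2})$ holds if and only if $\tau=O(\sqrt\eta)$.**

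## 4 Numerical Values

We ran no training experiments. The table evaluates Theorem 2 at $\beta_1=0.9$, $\beta_2=0.999$, $G=1$ and $\sqrt\epsilon=10^{-8}$, for Adam's exponent and three exponents used in [1].

| $p$ | $\tau_*$ (approximate) | Dimensions in which $0.1/\sqrt d>\tau_*$ |
|---|---|---|
| $1/2$ | $0.0002$ | up to about $2.5\times10^5$ |
| $1/4$ | $0.020$ | up to about $25$ |
| $1/5$ | $0.050$ | $2$ and $3$ |
| $1/8$ | $0.198$ | none |

At these values, lowering $p$ removes the quadratic traps for AdamP's default threshold. Theorem 4 applies to every row.

## 5 Conclusion

With exact gradients, a small constant threshold is safe, and $1/\sqrt d$ is the boundary for Adam's exponent. With symmetric noise and fixed positive momentum, even an arbitrarily small constant threshold can cause divergence. This justifies the decision of Li and Zhang to shrink the threshold, although a factor $\sqrt{\eta_t}$ would be enough.

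The example of Theorem 4 is a worst case. It is fitted to the initial point, schedule and hyperparameters, and its noise depends on $\theta$. All our examples are false detections on losses that are not scale-invariant. Tests computed from a noisy minibatch gradient are not covered.

## Appendix A. Proof of Some Lemmas

Extend $(\xi_t)$ to an i.i.d. sequence indexed by $\mathbb Z$, and let $\mathcal F_t=\sigma(\xi_s:s\le t)$. Put $a_k=(1-\beta_1)\beta_1^k$, $b_k=(1-\beta_2)\beta_2^k$ and $\beta=\max(\beta_1,\beta_2,1/2)$. The update at a frozen point and its mean are
$$U_t(\theta)=\frac{\sum_{k\ge0}a_k\nabla f(\theta;\xi_{t-k})}{\big(\epsilon+\sum_{k\ge0}b_k\nabla f(\theta;\xi_{t-k})^2\big)^p},\qquad H(\theta)=\mathbb EU_t(\theta).$$
Under Assumption 1 both are bounded and Lipschitz, and $\|q_t\|\le\|u_t\|\le C$.

**Lemma 1.** *Under Assumptions 1 and 3,*
$$\sum_{t\le n}\eta_t\|u_t-U_t(\theta_t)\|\le C\Big(\eta_1+\sum_{t\le n}\eta_t^2\Big).\tag{1}$$
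*For every bounded Lipschitz vector field $F$,*
$$\sum_{t\le n}\eta_t\langle F(\theta_t),u_t-H(\theta_t)\rangle=M_n+E_n.$$
*Here $M_n$ is a mean-zero martingale with increments at most $C\eta_n$, and $|E_n|\le C(\eta_1+\sum_{t\le n}\eta_t^2)$. If $\sum\eta_t^2<\infty$, both converge almost surely.*

*Proof.* The bias-corrected weights differ from $(a_k)$ and $(b_k)$ by at most $2\beta^t$ in $\ell_1$. The map $(m,v)\mapsto m/(v+\epsilon)^p$ has bounded first and second derivatives on the relevant range. Hence
$$\|u_t-U_t(\theta_t)\|\le C\Big(\beta^t+\sum_{j=1}^{t-1}\beta^j\eta_{t-j}\Big),$$
which gives (1).

Changing the samples before time $t$ changes $U_{t+j}$ by a function whose supremum and Lipschitz constant are at most $C\beta^j$. Therefore
$$P_t(\theta)=\sum_{j\ge0}\big(\mathbb E[U_{t+j}(\theta)\mid\mathcal F_{t-1}]-H(\theta)\big)$$
is uniformly bounded and Lipschitz. The vector $(U_t-H+P_{t+1}-P_t)(\theta_t)$ has mean zero given $\mathcal F_{t-1}$. Its inner products with $\eta_tF(\theta_t)$ are the increments of $M$.

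Apart from the error in (1), what remains is $\sum_t\eta_t\langle F,P_t-P_{t+1}\rangle(\theta_t)$. This telescopes, up to terms bounded by $C(\eta_t-\eta_{t+1}+\eta_t^2)$, and leaves boundary terms $O(\eta_1)$ and $O(\eta_n)$. The claims follow, using $L^2$ martingale convergence. ∎

**Lemma 2.** *Under Assumptions 1–2, $H(\theta)=B(\theta)\nabla f(\theta)$ for a diagonal matrix with entries in $[\lambda,\Lambda]$, where $\Lambda=\epsilon^{-p}$ and $\lambda=\Lambda/\kappa$. Consequently $\cos(\nabla f,H)\ge\tau_*$ wherever $\nabla f\ne0$.*

*Proof.* Fix $\theta$ and one coordinate. Let $x$ be the true partial derivative. By oddness we may take $x\ge0$. Let $y_0,y_1,\dots$ be i.i.d. sample derivatives, and put
$$V=\epsilon+\sum_kb_ky_k^2\le K:=G^2+\epsilon.$$
The coordinate of $H$ is $h=\sum_ka_k\mathbb E[y_kV^{-p}]$.

Fix $k$, and condition on $z=|y_k-x|$ and on all $y_j$ with $j\ne k$. Write $V=W+b_ky_k^2$ and $\psi(y)=y(W+b_ky^2)^{-p}$. The conditional mean of $y_kV^{-p}$ is
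$$J=\tfrac12\big(\psi(z+x)-\psi(z-x)\big).$$
On $[-G,G]$,
$$\psi'(y)=\frac{W+(1-2p)b_ky^2}{(W+b_ky^2)^{1+p}}\in\big[\epsilon K^{-1-p},\ \epsilon^{-p}\big].\tag{2}$$
Thus $0\le h\le\Lambda x$.

For the sharp lower bound, let $x>0$. If $z\le x$, both possible values of $y_k$ are nonnegative, so $J\ge xK^{-p}$. If $z>x$, put $z_\pm=z\pm x$ and $V_\pm=W+b_kz_\pm^2$. Then
$$J=xV_+^{-p}(1-D),\qquad D=z_-\frac{(V_+/V_-)^p-1}{z_+-z_-}.$$
We have $s^{2p}-1\le2p(s-1)$ for $s\ge1$, and $y/\sqrt{W+b_ky^2}$ is increasing in $y$. Hence
$$D\le2pb_k\frac{z_-}{\sqrt{V_-}}\,\frac{z_++z_-}{\sqrt{V_+}+\sqrt{V_-}}\le2pb_k\frac{z_-z_+}{\sqrt{V_-V_+}}\le pb_k\Big(\frac{z_-^2}{V_-}+\frac{z_+^2}{V_+}\Big)\le1.$$
Combining the two cases,
$$\mathbb E[y_kV^{-p}]\ge xK^{-p}(1-2pb_ke_k),\qquad e_k=\mathbb E[y_k^2/V].$$

The sequence $e_k$ is non-decreasing. Indeed, for $k<l$ let $V'$ be $V$ with $y_k$ and $y_l$ exchanged. Then $V-V'=(b_k-b_l)(y_k^2-y_l^2)$, so
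$$2(e_k-e_l)=\mathbb E\big[(y_k^2-y_l^2)(1/V-1/V')\big]\le0.$$
Since $a_k$ is non-increasing, Chebyshev's sum inequality with weights $b_k$ gives
$$\sum_kb_ka_ke_k\le\Big(\sum_kb_ka_k\Big)\Big(\sum_kb_ke_k\Big)=\rho\,\mathbb E\frac{V-\epsilon}{V}\le\frac{\rho G^2}{K}.$$
Therefore $h\ge xK^{-p}(1-2p\rho G^2/K)=\lambda x$.

The last claim is Kantorovich's inequality. From $(\Lambda I-B)(B-\lambda I)\succeq0$ we get, for every vector $w$,
$$(\lambda+\Lambda)\langle w,Bw\rangle\ge\|Bw\|^2+\lambda\Lambda\|w\|^2\ge2\sqrt{\lambda\Lambda}\,\|w\|\|Bw\|.\qquad∎$$

For additive i.i.d. noise we can write $H(\theta)=h(\nabla f(\theta))$, where $h$ acts coordinatewise.

**Lemma 3.** *Let Assumption 3 hold with $\sum\eta_t^2<\infty$. Fix a bounded additive noise law with symmetric coordinates. If $x^*\ne0$ and $\cos(x^*,h(x^*))<\tau$, there is a quadratic trap with this noise. It can be chosen with $L$ arbitrarily small and $|\partial_if|\le s_i$, for any prescribed $s_i>|x_i^*|$.*

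*Proof.* Let $C_0$ be a Lipschitz constant of $h$ on $\prod_i[-s_i,s_i]$. Put
$$\mu=C_0+2,\qquad \theta^*=-h(x^*)/\mu,\qquad \theta^\circ=\theta^*-x^*.$$
Let $f(\theta^\circ)=0$, and let $\partial_if$ be $\theta_i-\theta_i^\circ$ clipped to $[-s_i,s_i]$. Replacing $f(\theta)$ by $f(\ell\theta)/\ell$ has the same effect as multiplying all learning rates by $\ell$. We may therefore assume that $\eta_1+\sum\eta_t^2$ is as small as we wish.

The field $H$ is separable, so $H=\nabla\Phi$ for some $\Phi$. The function $\mathcal L=\Phi+\frac\mu2\|\theta\|^2$ is strongly convex with minimizer $\theta^*$. Choose a closed ball $\mathcal B$ around $\theta^*$, inside the quadratic region, on which
$$\theta\ne0,\quad\nabla f\ne0,\quad\cos(\theta,\nabla f)<\tau,\quad\langle H,\theta\rangle<-(C_0+1)\|\theta\|^2.$$

While $\theta_t\in\mathcal B$, the step is projected and $\langle\nabla\mathcal L,q_t\rangle=\langle\Pi_{\theta_t}H,u_t\rangle$. Apply Lemma 1 to a bounded Lipschitz extension of $\Pi_\theta H$ from $\mathcal B$. As long as $\theta_1,\dots,\theta_n\in\mathcal B$,
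$$\mathcal L(\theta_{n+1})=\mathcal L(\theta_1)-\sum_{t\le n}\eta_t\|\Pi_{\theta_t}H(\theta_t)\|^2-M_n-E_n+\sum_{t\le n}O(\eta_t^2).$$
By Doob's inequality, with probability at least $0.9$ the last three terms are uniformly as small as we wish. For $\theta_1$ near $\theta^*$, strong convexity then keeps all iterates in $\mathcal B$.

On this event, almost surely, $\mathcal L(\theta_t)$ converges and $\sum\eta_t\|\Pi_{\theta_t}H(\theta_t)\|^2<\infty$. The norm also converges, because $\|\theta_{t+1}\|^2=\|\theta_t\|^2+\eta_t^2\|q_t\|^2$. Some subsequence tends to a point $\theta_\infty\in\mathcal B$ with $H(\theta_\infty)=-\mu'\theta_\infty$, where $\mu'>C_0+1$. This point minimizes the strongly convex function $\Phi+\frac{\mu'}2\|\theta\|^2$. The values of that function converge along the whole sequence, so $\theta_t\to\theta_\infty$. ∎

## Appendix B. Proof of Theorems 1–3

Write $x_t=\nabla f(\theta_t)$. Smoothness and the test give
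$$f(\theta_{t+1})\le f(\theta_t)-\eta_t\langle x_t,q_t\rangle+C\eta_t^2,\qquad \langle x_t,q_t\rangle\ge\langle x_t,u_t\rangle-\tau_t\|x_t\|\|u_t\|.\tag{3}$$

**Proof of Theorem 1.** Without noise, $U_t=H$ and $h(x)=x/(x^2+\epsilon)^p$. In (a), for all large $t$,
$$\langle x_t,h(x_t)\rangle-\tau_t\|x_t\|\|h(x_t)\|\ge(1-\tau_t/\tau_d)\langle x_t,h(x_t)\rangle\ge c\|x_t\|^2.$$
Summing (3) and using (1) proves (a). Part (b) follows from Lemma 3.

For (c), put $\alpha=p/(2-2p)$. Let $X$ and $Y$ be the vectors $|x|$ and $|h(x)|$, each divided by its largest entry. Then $X_i\le Y_i\le X_i^{1-2p}$. Hence
$$P:=\langle X,Y\rangle\ge\|X\|^2\ge1,\qquad Y_i^2\le(X_iY_i)^{1-2\alpha}.$$
Hölder's inequality gives $\|Y\|^2\le d^{2\alpha}P^{1-2\alpha}$. Thus $\cos(X,Y)\ge P^\alpha d^{-\alpha}\ge d^{-\alpha}$.

Conversely, take $x=s(1,a,\dots,a)$ with $0<a\le1$, and let $s\to\infty$. Then $Y\to(1,a^{1-2p},\dots,a^{1-2p})$. If $(d-1)a^{2-2p}=1$, the limit has $P=2$ and $\|Y\|^2=1+(d-1)^{2\alpha}\ge d^{2\alpha}$. This gives the upper bound. For $p=1/2$, letting $a\to0$ afterwards gives $1/\sqrt d$. ∎

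**Proof of Theorem 2.** (a) Fix a countable family of smooth compactly supported functions. For each $i$ and $n$, include one equal to $\theta_i$ on $\{\|\theta\|\le n\}$ and one equal to $\theta_i/\|\theta\|$ on $\{1/n\le\|\theta\|\le n\}$. Almost surely, the series in Lemma 1 converges for the gradient of every member.

Suppose $\theta_t\to\theta_\infty\ne0$. Let $\Psi$ be a member with $\langle\nabla\Psi(\theta_t),q_t-u_t\rangle=0$ for all large $t$. Taylor's formula shows that $\sum\eta_t\langle\nabla\Psi,H\rangle(\theta_t)$ converges. Since $\sum\eta_t=\infty$, it follows that $\langle\nabla\Psi,H\rangle(\theta_\infty)=0$.

This applies to the functions $\theta_i/\|\theta\|$, whose gradients are tangential. So $H(\theta_\infty)$ is parallel to $\theta_\infty$. If $\nabla f(\theta_\infty)\ne0$, Lemma 2 gives $H(\theta_\infty)\ne0$ and $\cos(\theta_\infty,\nabla f(\theta_\infty))\ge\tau_*$. The test is then eventually off. The same argument for the functions $\theta_i$ yields $H(\theta_\infty)=0$, a contradiction.

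(b) Use noise $\pm\sigma$ in the first coordinate, with $\sigma<G$, and no noise elsewhere. Then $h_2'(0)=\Lambda$. Differentiating under the expectation gives
$$h_1'(0)=(\sigma^2+\epsilon)^{-p}\Big(1-\frac{2p\rho\sigma^2}{\sigma^2+\epsilon}\Big),$$
which tends to $\lambda$ as $\sigma\uparrow G$. Take $x^*=s(\sqrt\Lambda,\sqrt\lambda,0,\dots,0)$. As $s\downarrow0$ and then $\sigma\uparrow G$, we have $\cos(x^*,h(x^*))\to\tau_*$. Apply Lemma 3 with all $s_i=G-\sigma$. ∎

**Proof of Theorem 3.** Sum (3) and take expectations. Lemma 1 with $F=\nabla f$, together with Lemma 2, gives
$$\sum_{t\le T}\eta_t\,\mathbb E\big[\lambda\|x_t\|^2-C\tau_t\|x_t\|\big]\le f(\theta_1)-\inf f+C\Big(1+\sum_{t\le T}\eta_t^2\Big).$$
The first claim follows from $C\tau_t\|x_t\|\le\frac\lambda2\|x_t\|^2+C'\tau_t^2$.

Now let $\beta_1=0$. Given $\mathcal F_{t-1}$, each coordinate of $u_t$ is a function of the same coordinate of $g_t$, of the form $\psi$ in Lemma 2. By symmetry and (2), $\mathbb E[u_t\mid\mathcal F_{t-1}]=B_tx_t$, with $B_t$ diagonal and entries in $[\epsilon K^{-1-p},\epsilon^{-p}]$. The test is $\mathcal F_{t-1}$-measurable, so
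$$\mathbb E[\langle x_t,q_t\rangle\mid\mathcal F_{t-1}]\ge(\epsilon K^{-1-p}-\tau_t\epsilon^{-p})\|x_t\|^2\ge\tfrac12\epsilon K^{-1-p}\|x_t\|^2.$$
Sum the first inequality of (3). If the momentum coefficient decays geometrically, so does $\|\hat m_t-g_t\|$, which adds only a constant to the sum. ∎

## Appendix C. Proof of Theorem 4

It suffices to treat $d=2$. For each further coordinate, add a small positive multiple of $\sqrt{1+\theta_i^2}$ to both losses and start at $\theta_i=0$. That coordinate never moves.

Until the last paragraph, $c$, $C$ and $O(\cdot)$ depend only on $p,\beta_1,\beta_2,\epsilon$. We choose a small $\sigma>0$ and then a large $N\ge\sigma^{-3}$, both independent of $\tau$ and the schedule. Put
$$r_1=N/\tau,\qquad\gamma=\sqrt{1-\tau^2}/\tau,\qquad D_n=\sum_{t<n}\eta_t,\qquad\theta_1=(r_1,0).$$

**Step 1: a loss on which the cosine equals $\tau$.** Use polar coordinates $(r,\varphi)$ with unit vectors $e_r,e_\varphi$. Define
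$$R(\varphi)=r_1e^{-2\gamma\varphi},\qquad A=\log\frac r{R(\varphi)}.$$
On the punctured plane, $A$ is defined modulo $4\pi\gamma>20$. Let $S$ be the spiral strip where $r>r_1/3$ and $|A|<1$ for some branch of $\varphi$. That branch is unique, and it makes $\varphi$ a continuous real function on $S$.

Choose smooth $4\pi\gamma$-periodic functions $\Theta_0\ge c$ and $\Theta_1$, with $C^2$ norms at most $C$, equal to $e^A$ and $A$ respectively on $[-1,1]$. Set
$$f_0=\tfrac12\tau^2\sigma^2r\,\Theta_0(A).$$
On $S$,
$$\nabla f_0=\tau\sigma^2e^A\big(\tau e_r+\sqrt{1-\tau^2}\,e_\varphi\big),\qquad\text{so}\qquad\cos(\theta,\nabla f_0)=\tau.\tag{4}$$

Next we choose noise that becomes radial after preconditioning. Let $\nu(\varphi)=\nu_re_r+\nu_\varphi e_\varphi$ be the small solution of
$$\frac{\nu}{(1+\nu^2/\epsilon)^p}=\sigma e_r,$$
where the left side is computed in Cartesian coordinates. The scalar map on the left is odd and has derivative $1$ at zero. Hence $\nu-\sigma e_r$ and its first three derivatives in $\varphi$ are $O(\sigma^3)$. Set
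$$Q=r\Big(\nu_r+\Theta_1(A)\frac{\nu_\varphi-\nu_r'}{2\gamma}\Big).$$
Differentiation gives $\nabla Q=\nu+O(\tau\sigma^3)$ on $S$.

Multiply $f_0$ and $Q$ by a fixed smooth nonnegative function of $r/r_1$ that vanishes for $r\le r_1/6$ and equals one for $r\ge r_1/3$. Both are now smooth on $\mathbb R^2$, with gradients $O(\sigma)$ and Hessians $O(1/N)$. More precisely, $\nabla^2f_0=O(1/r_1)$.

The sample losses will be
$$f(\theta;\xi)=f(\theta)+\xi\big(Q(\theta)+\tfrac12f_0(\theta)\big),\qquad\xi=\pm1,$$
where $f$ is smooth and $\|f-f_0\|_{C^2}\le\tau\sigma^3$. Every such $f$ is coercive and has $f(\theta_1)-\inf f\le N$. Assumptions 1–2 hold for small $\sigma$.

**Step 2: steered runs.** Write $r_t,\varphi_t$ for the polar coordinates of $\theta_t$, and $R_t=R(\varphi_t)$. A *steered run* follows the algorithm with two changes.

- The vector $\nabla f(\theta_t)$ is replaced by $\nabla f_0(\theta_t)+o_t$, where the offsets are arbitrary with $\|o_t\|\le\tau\sigma^3$.
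- The test is replaced by this rule: step $t$ is **not** projected exactly when $t\ge2$, $\xi_{t-1}=-1$ and $r_t<R_t$.

Suppose $\theta_1,\dots,\theta_t\in S$. Steps have length $O(1)$. Along them, $\nu$ and $\nabla f_0$ have Lipschitz constants $O(1/r_1)=O(\tau\sigma^3)$. So for $k\le t$,
$$g_k=\xi_k\nu(\varphi_t)+(1+\xi_k/2)\nabla f_0(\theta_t)+O\big((1+t-k)\tau\sigma^3\big).$$
Let $Z_t=(1-\beta_1^t)^{-1}\sum_{k=1}^ta_{t-k}\xi_k\in[-1,1]$. Averaging gives
$$\hat m_t=Z_t\nu+(1+Z_t/2)\nabla f_0+O(\tau\sigma^3),\qquad\hat v_t=\nu^2+O(\tau\sigma^3).$$
By the definition of $\nu$,
$$\epsilon^pu_t=\sigma Z_te_r+(1+Z_t/2)\nabla f_0(\theta_t)+O(\tau\sigma^3).\tag{5}$$

The tangential component of $u_t$ therefore lies between $c\tau\sigma^2$ and $C\tau\sigma^2$. Projection does not change it, and
$$\tan(\varphi_t-\varphi_{t+1})=\frac{\eta_t\langle u_t,e_\varphi\rangle}{r_t-\eta_t\langle q_t,e_r\rangle}.$$
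Consequently, for every noise sequence and all offsets,
$$\varphi_t-\varphi_{t+1}\ge\frac{c\tau\sigma^2\eta_t}{r_t},\qquad c\sigma^2\eta_t\le R_{t+1}-R_t\le C\sigma^2\eta_t.\tag{6}$$
One step changes $A$ by $O(1/r_1)$, so the angle continued along the run agrees with the branch fixed on $S$.

**Step 3: steered runs stay in the strip.** Put $Y_1=0$ and $Y_t=-\mathbf 1\{\xi_{t-1}=-1\}Z_t$ for $t\ge2$. Up to $O(\beta_1^t)$, this is a stationary ergodic sequence with mean
$$b=\tfrac12\beta_1(1-\beta_1)>0.$$
This is where momentum is needed. By the ergodic theorem there is $K_0$, depending only on $\sigma$ and $\beta_1$, such that the event
$$\mathcal E=\Big\{\Big|\sum_{t\le n}(Y_t-b)\Big|\le K_0+\sigma^3n\ \text{ for all }n\Big\}$$
has probability at least $0.9$. The rates are non-increasing and at most one, so summation by parts gives, on $\mathcal E$,
$$\Big|\sum_{t<n}\eta_t(Y_t-b)\Big|\le K_0+\sigma^3D_n.\tag{7}$$

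We claim that on $\mathcal E$ every steered run satisfies
$$R_n/2\le r_n\le2R_n,\qquad R_n\ge r_1+c\sigma^2D_n\qquad\text{for all }n.\tag{8}$$
This implies $\theta_n\in S$. Assume (8) holds before time $n$. Its second part at time $n$ follows from (6).

Let $\Delta_t=r_t-R_t$. Then $\Delta_1=0$ and $|\Delta_{t+1}-\Delta_t|\le C$ for $t<n$. If $\Delta_t\ge0$, the step is projected and $r_{t+1}-r_t\le C\eta_t^2/r_1\le C\sigma^3\eta_t$. By (6), $\Delta$ decreases at such a step. Hence $\Delta_n\le C\le R_n$.

If $\Delta_n<0$, let $m$ be the smallest index such that $\Delta_m,\dots,\Delta_n<0$. Then $m\ge2$ and $\Delta_m\ge-C$. We always have $r_{t+1}\ge r_t-\eta_t\langle q_t,e_r\rangle$. For $m\le t<n$, the steering rule, (5) and (6) therefore give
$$\Delta_{t+1}-\Delta_t\ge\eta_t(\epsilon^{-p}\sigma Y_t-C\sigma^2)\ge\epsilon^{-p}\sigma\eta_t(Y_t-b)$$
for small $\sigma$. By (7),
$$\Delta_n\ge-C-2\epsilon^{-p}\sigma(K_0+\sigma^3D_n)\ge-R_n/2,$$
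for $\sigma$ small and then $N$ large. This proves (8).

**Step 4: making the real test follow the rule.** A *node* is a finite history $w=(\xi_1,\dots,\xi_{t-1})$. Once offsets have been chosen at its ancestors, its steered position $\theta_w$ and the decision required by the rule are determined. Call $w$ *live* if its position and those of all its ancestors lie in $S$.

We process live nodes one at a time. At each we choose an offset and a closed ball that will carry a bump. We maintain a finite list of waiting nodes, initially the root alone, with two properties:

1. The waiting nodes have distinct positions.
2. No ball already chosen contains a waiting node or any of its live descendants, whatever offsets are chosen later.

Take a waiting node $w$ with the largest angle $\varphi_w$. The list is finite, so by (6) there is $\delta_w>0$ such that every live proper descendant of a waiting node has angle at most $\varphi_w-\delta_w$. Choose a closed ball $\mathcal B_w\subset S$ centred at $\theta_w$ on which $\varphi>\varphi_w-\delta_w$. Make it small enough to miss all earlier balls and all other waiting nodes.

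Suppose $w$ is the $j$-th node processed. Every sufficiently small vector $o$ is the gradient at $\theta_w$ of a smooth function $\chi_w$ supported in $\mathcal B_w$ with
$$\|\chi_w\|_{C^{j+1}}\le2^{-j}\tau\sigma^3.$$
By (4), each of the conditions
$$\cos(\theta_w,\nabla f_0(\theta_w)+o)<\tau,\qquad\cos(\theta_w,\nabla f_0(\theta_w)+o)>\tau$$
holds on a nonempty open set of such $o$. Use the first set if the rule requires projection, and the second otherwise.

We still have to keep the positions distinct. The two children of $w$ have values of $Z_t$ that differ by at least $2(1-\beta_1)$. By (5), their tangential steps differ when $\sigma$ is small.

Moreover, for either child, the Jacobian of $o\mapsto\epsilon^pu_t$ is diagonal with entries
$$\frac{1-\beta_1}{1-\beta_1^t}+O(\sigma^2)>0.$$
So the child's tangential step has nonzero derivative in $o$. The offsets that send it to a given point form a nowhere dense set. We can thus choose $o$ in the required open set so that neither child coincides with another waiting node.

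Fix this offset and its bump. Replace $w$ in the list by those of its children that are live. Both properties are preserved.

By (6), a live node at time $t$ has $R_t\ge r_1+c\sigma^2D_t$, and $D_t\to\infty$. Only finitely many live nodes therefore have angle above any given value, so every live node is eventually processed.

Define
$$f=f_0+\sum_w\chi_w.$$
The series converges in every $C^k$, and $\|f-f_0\|_{C^2}\le\tau\sigma^3$. The balls are disjoint, so at each live node $\nabla f-\nabla f_0$ equals the chosen offset. The cosine test there makes exactly the decision required by the rule.

By induction on $t$, the actual algorithm on this $f$ coincides with a steered run as long as it stays in $S$. On $\mathcal E$ it does so forever, and (8) holds. Then (4) gives
$$\|\nabla f(\theta_t)\|\ge\tfrac12\tau\sigma^2-\tau\sigma^3\ge\tfrac14\sigma^2\tau\qquad\text{for all }t.$$
Finally, $r_t\to\infty$ by (8), and $f$ is coercive, so $f(\theta_t)\to\infty$. The theorem holds with $c=\sigma^2/4$ and $C=N$. ∎
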